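\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cd}{\overset{d}{\longrightarrow}}

\title{\bf Wasserstein Deviance under Overfitted Finite Location-scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a finite mixture is commonly judged by how much the fit improves when subpopulations are added.
Under location-scale mixtures, the likelihood cannot measure this improvement without a penalty or a constraint.
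The minimum $2$-Wasserstein distance estimator (MWDE) needs neither.
How much does its fit improve when the added subpopulations are superfluous?
We study the Wasserstein deviance, which is the sample size $N$ times the drop in the squared distance when the true order $K_0$ is raised to $K$.
Under normal mixtures it has a proper limiting distribution for every $K_0<K$, although locations and scales are unrestricted and zero scales are allowed.
Thus Hartigan's divergence of the likelihood ratio has no counterpart here.
The overfitted MWDE converges at rate $N^{-1/2}$ in Wasserstein distance, the deviance detects contamination of order $N^{-1/2}$, and the limit for one against two subpopulations is explicit.
Under logistic and Gumbel mixtures the deviance does diverge. It is asymptotic to $8\sigma_*^2(K-K_0)\log\log N$, where $\sigma_*$ is the largest true scale, and so is $N$ times the squared error of the fitted mixture.
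\end{abstract}

\section{Introduction}

Let $f_0$ be the standard normal density, the logistic density $e^{-x}/(1+e^{-x})^2$, or the Gumbel density $\exp(-x-e^{-x})$, and let $F_0$ be its distribution function.
For $\theta=(\mu,\sigma)$ in $\Theta=\RR\times[0,\infty)$, put $F(x|\theta)=F_0((x-\mu)/\sigma)$, which is read as a point mass at $\mu$ when $\sigma=0$.
Write $\GG_K$ for the set of mixing distributions $G=\sum_{k=1}^Kw_k\{\theta_k\}$ on $\Theta$, and
\[
F(x|G)=\sum_{k=1}^K w_kF(x|\theta_k)
\]
for the corresponding mixture. Densities are denoted by $f(x|\theta)$ and $f(x|G)$.
We observe an independent sample $x_1,\ldots,x_N$ from $F^*=F(\cdot|G^*)$, with density $f^*$.
The true mixing distribution $G^*$ has exactly $K_0$ support points, all with positive scales, and $\sigma_*$ is the largest of these scales.

Let $F_N$ be the empirical distribution and $W_2$ the $2$-Wasserstein distance.
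The minimum Wasserstein distance estimator (MWDE) of order $K$ is any measurable choice $\hat G_{N,K}$ of a minimizer over $\GG_K$ of
\[
\WW_N(G)=W_2^2(F_N,F(\cdot|G)).
\]
\citet{zc} show that a minimizer exists on the whole of $\GG_K$, where the likelihood is unbounded, and that it is consistent.
They take the order as known, and their simulations favor the penalized likelihood.

An unrestricted fit matters most when the order is unknown, because nothing holds a superfluous subpopulation in place.
Even under a normal mixture with known scale, the likelihood ratio statistic for homogeneity diverges if the locations are unrestricted \citep{hartigan}.
Its order is $\log\log N$ \citep{bc,ls}, and the test loses its power against contiguous alternatives \citep{agm}.
Proper limits are obtained by making the parameter space compact \citep{dg}, or by using penalties and local parametrizations \citep{cl,ks,cll}.
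The recent parametric rates and limits of \citet{zv} for nonparametric location mixtures also require compactness.

What happens if we compare two orders by the Wasserstein criterion and impose no restriction at all?
The statistic to study is
\[
D_N=N\{\WW_N(\hat G_{N,K_0})-\WW_N(\hat G_{N,K})\},\qquad K>K_0,
\]
which we call the \emph{Wasserstein deviance}.
For distances of Kolmogorov type, which have been used to select the order \citep{ck}, the analogous statistic is trivially bounded in probability because each of its two terms is.
This is not so for $W_2$. Already for a single normal distribution, $N\WW_N(\hat G_{N,1})$ is of order $\log\log N$ \citep{dcmr}.
The question is whether superfluous subpopulations can absorb an unbounded part of this noise.

The answer depends on $f_0$.
Under normal mixtures, $D_N$ has a proper limiting distribution for all $K_0<K$, and the overfitted MWDE converges at the exact rate $N^{-1/2}$ in $W_2$.
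Under logistic and Gumbel mixtures, each superfluous subpopulation adds $\{8\sigma_*^2+o_p(1)\}\log\log N$ to the deviance and to $N$ times the squared error.
To our knowledge, the deviance has not been studied before.
The distribution theory for minimum Wasserstein estimators concerns identifiable, regular models \citep{bjgr,am,gjs}.
Error bounds for larger models are derived from bounds on $W_2(F_N,F^*)$ or its analogues \citep{mw,el}, and this route cannot reach the rates found here.

Some of our tools are borrowed.
Describing a limit by a tangent cone goes back to \citet{chernoff}, and \citet{drton} uses tame geometry to justify it at singular points of finite-dimensional models.
Resolution of singularities was brought to such problems by \citet{watanabe}.
The Hermite expansion of the normal quantile process is that of \citet{dv} and \citet{dcmr}.
The main new step is Lemma~\ref{lem:tail}: noise of infinite norm still acts boundedly on functions whose level sets consist of a bounded number of intervals.

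Section~\ref{sec:prelim} rewrites the MWDE as a least squares problem and describes the mixtures near $F^*$.
Section~\ref{sec:main} contains the three theorems and their proofs.
Section~\ref{sec:conclusion} discusses order selection and what remains open.
Four technical lemmas are proved in the Appendix.

\section{Wasserstein Deviance and the Overfitted Estimator}
\label{sec:prelim}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\RR)$, and $\Phi$ and $\phi$ for the standard normal distribution function and density.
The constant $C$ may change from line to line. A single point counts as an interval.

\subsection{Wasserstein Distance on the Logit Scale}

Let $t(s)=1/(1+e^{-s})$ and $\omega=t'=t(1-t)$. Define
\[
H(s)=(F^*)^{-1}(t(s)),\qquad a(s)=H'(s)=\frac{\omega(s)}{f^*(H(s))}.
\]
For a distribution $F$ with finite variance, put
\[
g_F(s)=\sqrt{\omega(s)}\,\{F^{-1}(t(s))-H(s)\}.
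\]
The quantile formula for $W_2$ gives $W_2(F,\tilde F)=\|g_F-g_{\tilde F}\|$.
We abbreviate $g_{F(\cdot|G)}$ to $g_G$, and set $\cM_K=\{g_G:G\in\GG_K\}$ and $Y_N=\sqrt N g_{F_N}$.
Then $D_N=\Lambda_N(K)-\Lambda_N(K_0)$, where
\begin{equation}\label{eq:Lambda}
\Lambda_N(K)=N\{\WW_N(G^*)-\WW_N(\hat G_{N,K})\}
=\sup_{g\in\sqrt N\cM_K}\{2\ip{Y_N}{g}-\|g\|^2\}.
\end{equation}
The supremum is attained at $\hat g_N=\sqrt Ng_{\hat G_{N,K}}$, and $\|\hat g_N\|^2=NW_2^2(F(\cdot|\hat G_{N,K}),F^*)$.

The function $a$ will be the local size of the noise $Y_N$. It behaves as follows.
\begin{itemize}
\item[] {\bf Property 1}. Both $a$ and $a'/a$ are bounded.
\item[] {\bf Property 2}. We have $a(s)=O(|s|^{-1/2})$ in both tails of a normal mixture and in the left tail of a Gumbel mixture.
\item[] {\bf Property 3}. For a logistic or Gumbel mixture with $\sigma_*=1$, there are $c_0\in\RR$ and $b_0>0$ such that $a(s)=1+O(e^{-b_0s})$ and $H(s)=s+c_0+O(e^{-b_0s})$ as $s\to\infty$. The mirror statement holds in the left tail of a logistic mixture.
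\end{itemize}
To verify them, note that $a'/a=1-2t-\omega\,(f^*)'(H)/f^*(H)^2$.
In each tail named in Property 2, one subpopulation dominates the tail probability, $f^*$ and $(f^*)'$. It is the one with the most extreme location among those of scale $\sigma_*$.
The claims then follow from Mills' ratio, or from $f_0/F_0=-\log F_0$ in the Gumbel case.
For the other tails, use that $1-F_0(z)$, $f_0(z)$ and $-f_0'(z)$ all equal $e^{-z}\{1+O(e^{-z})\}$ as $z\to\infty$.

We also need two ways of passing from distribution functions to quantiles. For a function $\psi$ on $\RR$, let
\[
\Gamma\psi=-\sqrt\omega\,\frac{\psi(H)}{f^*(H)},\qquad\text{so that}\qquad \|\Gamma\psi\|^2=\int\frac{\psi^2(x)}{f^*(x)}\,dx.
\]
\begin{itemize}
\item[] {\bf Property 4}. Let $F^{(n)}$ be distribution functions and $\epsilon_n\downarrow0$. Suppose that, off a finite set, $(F^{(n)}-F^*)/\epsilon_n$ converges locally uniformly to a continuous $\psi$. Then $g_{F^{(n)}}/\epsilon_n\to\Gamma\psi$ locally uniformly off a finite set.
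\item[] {\bf Property 5}. If $0<d\le1/3$ and $|F(H(v))-t(v)|\le d\,\omega(s)$ whenever $|v-s|\le1$, then $|g_F(s)|\le3\|a\|_\infty d\sqrt{\omega(s)}$.
\end{itemize}
Property 4 follows from $F^{(n)}(x+\epsilon_ny)-F^*(x)=\epsilon_n\{yf^*(x)+\psi(x)+o(1)\}$ by taking $y$ slightly above and slightly below $-\psi(x)/f^*(x)$.
For Property 5, $\omega(v)\ge\omega(s)/e$ on $|v-s|\le1$, so $F(H(s-3d))<t(s)<F(H(s+3d))$.

\subsection{The Noise and Its Action on Mixtures}

Let $B$ be a Brownian bridge. Then $U(s)=B(t(s))/\sqrt{\omega(s)}$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-s'|/2}$.
This kernel has integral $4$, so
\begin{equation}\label{eq:four}
\mathrm{Var}\Big(\int Ug\Big)\le4\|g\|^2.
\end{equation}
Throughout, $T=\log(N-1)$, so that $t(T)=1-1/N$.

\begin{lemma}\label{lem:coupling}
On a suitable probability space there are copies $U_N$ of $U$ such that
\[
\|Y_N-aU_N1_{[-T,T]}\|=O_p\Big(N^{-1/8}+\sup_{|s|\ge T/2}a(s)\Big).
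\]
\end{lemma}

The proof, given in the Appendix, uses only Property 1.
For all three families $\int a^2=\infty$, so the Cauchy--Schwarz inequality is too crude for \eqref{eq:Lambda}.
We use the shape of the functions $g_G$ instead.
Let $\cT_m$ be the cone of all $g\in L^2(\RR)$ such that, for every $y$, each of $\{g>y\}$ and $\{g<y\}$ is a union of at most $m$ intervals.

Call a set or a function \emph{definable} if it is given by a first-order formula built from real constants, arithmetic, inequalities, $\exp$ and $\Phi$.
By the theorem of \citet{speissegger}, this structure is o-minimal: every definable subset of $\RR$ is a finite union of intervals.
In an o-minimal structure, the number of intervals is bounded over any definable family of subsets of $\RR$ \citep[Chapter 3]{vdd}.

\begin{lemma}\label{lem:tame}
For each $K$ there is $m$ such that $\cM_K\subset\cT_m$.
\end{lemma}

\begin{proof}
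The map $(G,x)\mapsto F(x|G)$ is definable, zero scales included. Hence so are $\inf\{x:F(x|G)\ge t\}$ and $g_G(s)$.
The sets $\{g_G>y\}$ and $\{g_G<y\}$ therefore form definable families indexed by $(G,y)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose $a(s)=O(s^{-\beta})$ as $s\to\infty$ for some $\beta\in(0,1)$. There is an almost surely finite $A$ such that
\[
\Big|\int_S^{S'}aUg\Big|\le A\,S^{-\beta/4}\|g\|
\]
for all $1\le S<S'$ and all $g$ in the closure of $\cT_m$. The mirror statement holds for the left tail.
\end{lemma}

\begin{proof}
Consider a dyadic interval $I=[u,u+2^j]$ with $u=k2^j$, $j\ge0$ and $k\ge1$.
By \eqref{eq:four},
\[
\mathrm{Var}\Big(\int_IaU\Big)\le Cu^{-\beta}\int_Is^{-\beta}ds\le Cu^{-\beta}|I|^{1-\beta}.
\]
Since $\sum_{j,k}\exp\{-(k2^j)^{\beta/2}/2\}<\infty$, the Borel--Cantelli lemma gives a finite $A_1$ such that $|\int_IaU|\le A_1u^{-\beta/4}|I|^{(1-\beta)/2}$ for all these intervals.
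The supremum of $|U|$ over a unit interval has a Gaussian tail, so we may also assume $|a(s)U(s)|\le A_1s^{-\beta/4}$ for $s\ge1$.

Any bounded interval $I\subset[S,\infty)$ splits into at most two pieces shorter than $1$ and at most two dyadic intervals of each length $2^j\in[1,|I|]$. Hence
\[
\Big|\int_IaU\Big|\le CA_1S^{-\beta/4}\min\{|I|,|I|^{(1-\beta)/2}\}.
\]
Now let $g\in\cT_m$ with $\|g\|=1$, and write $g=\int_0^\infty(1_{\{g>y\}}-1_{\{g<-y\}})\,dy$.
Each of the two sets consists of at most $m$ intervals, of length at most $y^{-2}$. Therefore
\[
\Big|\int_S^{S'}aUg\Big|\le2mCA_1S^{-\beta/4}\int_0^\infty\min\{y^{-2},y^{\beta-1}\}\,dy,
\]
and the last integral is finite. The bound passes to limits in $L^2$.
\end{proof}

\subsection{Mixtures Close to the True Distribution}

Let $\nu=2$ for the normal family and $\nu=1$ for the other two. Put
\[
\Omega_\tau(x)=\exp(-|x/\tau|^\nu/\nu),\qquad \sigma_c=2^{1/\nu}\sigma_*.
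\]
Consider a sequence $G_n=\sum_{k=1}^Kw_{kn}\{\theta_{kn}\}$.
Along a subsequence, each $\theta_{kn}$ either converges to some $\theta_k=(\mu_k,\sigma_k)\in\Theta$ or \emph{escapes}, that is, leaves every compact set.
We may also assume that $F(\cdot|\theta_{kn})$ converges locally uniformly, off at most one point, to a limit $\Psi_k$.
This limit is $F(\cdot|\theta_k)$ in the first case and a constant in the second.
Call $k$ \emph{regular} if $\theta_{kn}$ converges and $0<\sigma_k<\sigma_c$, and \emph{irregular} otherwise. Let
\[
r_n=\sum_{k\text{ regular}}w_{kn}f(\cdot|\theta_{kn})-f^*.
\]
The next lemma, proved in the Appendix, shows that the regular and irregular parts cannot cancel each other.

\begin{lemma}\label{lem:split}
Suppose $\epsilon_n\to0$ and $\|g_{G_n}\|=O(\epsilon_n)$. Along a further subsequence the following hold.
\begin{enumerate}
\item For some $\tau<\sigma_c$ we have $|r_n|\le C\epsilon_n\Omega_\tau$, and $r_n/\epsilon_n$ converges locally uniformly to some $\rho$.
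\item At least $K_0$ indices are regular, and $w_{kn}/\epsilon_n\to\lambda_k\in[0,\infty)$ for every irregular $k$.
\item Almost everywhere, $g_{G_n}/\epsilon_n\to\Gamma\psi$, where
\begin{equation}\label{eq:psi}
\psi(x)=\int_{-\infty}^x\rho+\sum_{k\text{ irregular}}\lambda_k\Psi_k(x),
\qquad \int\rho+\sum_{k\text{ irregular}}\lambda_k=0.
\end{equation}
\end{enumerate}
\end{lemma}

\section{Asymptotic Properties}
\label{sec:main}

\subsection{Limiting Distribution under Normal Mixtures}

In this subsection and the next, $f_0=\phi$ and $\sigma_c=\sqrt2\sigma_*$.
Let $\cC_K$ be the tangent cone of the model at $F^*$, that is, the closed cone of all $L^2$ limits of sequences $g_{G_n}/\epsilon_n$ with $G_n\in\GG_K$ and $\epsilon_n\downarrow0$.
By Property 2 and Lemmas~\ref{lem:tame} and~\ref{lem:tail}, almost surely the limit
\[
Z(g)=\lim_{S\to\infty}\int_{-S}^SaUg
\]
exists uniformly on bounded subsets of $\cC_K$, and $|Z(g)|/\|g\|$ is bounded on $\cC_K$.
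Thus $Z$ is a Gaussian process with continuous paths, and
\[
\Lambda(K)=\sup_{g\in\cC_K}\{2Z(g)-\|g\|^2\}<\infty\quad\text{almost surely}.
\]

\begin{thm}\label{thm:normal}
Under a finite normal mixture, the following hold for every $K>K_0\ge1$.
\begin{enumerate}
\item $D_N\cd D=\Lambda(K)-\Lambda(K_0)$. The limit is finite almost surely and has unbounded support.
\item $NW_2^2(F(\cdot|\hat G_{N,K}),F^*)\cd\Lambda(K)$.
\item Let $\theta=(\mu,\sigma)$, with $0<\sigma<\sqrt2\sigma_*$, lie outside the support of $G^*$, and let $\lambda>0$. If the sample is drawn from
$(1-\lambda N^{-1/2})F^*+\lambda N^{-1/2}F(\cdot|\theta)$, then $D_N$ converges in distribution to a limit $D^{(\lambda)}$, and $D^{(\lambda)}\to\infty$ in probability as $\lambda\to\infty$.
\end{enumerate}
\end{thm}

Bounded sequences in the rescaled model need not have convergent subsequences in $L^2$, because a subpopulation can travel into the tails.
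We must show that their weak limits add nothing to the tangent cone. This takes two lemmas.

\begin{lemma}\label{lem:envelope}
Suppose the support points of $G_n$ stay in a compact subset of $\Theta$, and $|F(\cdot|G_n)-F^*|\le C\epsilon_n\Omega_\tau$ for some $\tau<\sigma_c$.
Then $|g_{G_n}|\le\epsilon_nE$ for a definable $E\in L^2(\RR)$.
\end{lemma}

\begin{proof}
We have $\log[F^*(x)\{1-F^*(x)\}]\sim-x^2/(2\sigma_*^2)$ as $|x|\to\infty$. Hence $\Omega_\tau(H)\le C\omega^\alpha$ for some $\alpha\in(1/2,1)$.
Let $d=C\epsilon_n\omega(s)^{\alpha-1}$ with $C$ large.
If $d\le1/3$, Property 5 gives $|g_{G_n}(s)|\le Cd\sqrt{\omega(s)}$.
A mixture quantile lies between the smallest and the largest subpopulation quantile, so in all cases $|g_{G_n}(s)|\le C(1+|s|)\sqrt{\omega(s)}$.
We use this bound when $d>1/3$, and take $E(s)=C(1+|s|)\omega(s)^{\alpha-1/2}$.
\end{proof}

\begin{lemma}\label{lem:mosco}
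If $G_n\in\GG_K$, $\epsilon_n\downarrow0$, and $g_{G_n}/\epsilon_n\to g$ weakly in $L^2$, then the distance from $g$ to $\epsilon^{-1}\cM_K$ tends to $0$ as $\epsilon\downarrow0$. In particular, $g\in\cC_K$.
\end{lemma}

\begin{proof}
A weakly convergent sequence is bounded, so Lemma~\ref{lem:split} applies. It gives $g=\Gamma\psi$, and thus $\int\psi^2/f^*<\infty$.
The limits of $\psi$ at $-\infty$ and $+\infty$ are $\sum\lambda_k\Psi_k$ and $-\sum\lambda_k(1-\Psi_k)$, summed over the escaping indices.
Both must vanish, so $\lambda_k=0$ for these indices. Now \eqref{eq:psi} reads
\[
-\psi(x)=\int_x^\infty\rho+\sum_k\lambda_k\{1-F(x|\theta_k)\}.
\]
Since $\tau<\sigma_c$, the first term lies in $L^2(dx/f^*)$ near $+\infty$. The other terms are nonnegative, so each of them does too.
The same argument applies at $-\infty$.
Thus $\lambda_k>0$ implies $\min(\Psi_k,1-\Psi_k)\in L^2(dx/f^*)$. As $k$ is irregular, $\sigma_k$ is then $0$ or $\sigma_c$.

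Fix $\eta\in(0,1)$. We change $G_n$ into $G_n^\eta$ by moving irregular support points and keeping all weights.
Those with $\lambda_k=0$ go to a support point of $G^*$. Those with $\lambda_k>0$ and $\sigma_k=\sigma_c$ go to $(\mu_k,(1-\eta)\sigma_c)$.
The sequence $G_n^\eta$ satisfies the conditions of Lemma~\ref{lem:envelope} and Property 4.
So $g_n^\eta=g_{G_n^\eta}/\epsilon_n$ is dominated by some $E$ and converges, locally uniformly off a finite set, to some $g^\eta$.
Shrinking the scale changes $\Psi_k$ by at most $\min(\Psi_k,1-\Psi_k)$. By dominated convergence, $g^\eta\to g$ in $L^2$ as $\eta\to0$.
It is therefore enough to prove the claim for $g^\eta$.

Given $\delta>0$, choose a finite union $L$ of compact intervals that avoids the exceptional set and has $\|E1_{L^c}\|\le\delta$.
Choose $n_0$ such that $|g_n^\eta-g^\eta|\le\delta|L|^{-1/2}$ on $L$ for $n\ge n_0$.
Consider the set of $\epsilon>0$ for which some $G\in\GG_K$ satisfies
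\[
|g_G|\le\epsilon E\ \text{ on }\RR,\qquad |g_G/\epsilon-g_{n_0}^\eta|\le2\delta|L|^{-1/2}\ \text{ on }L.
\]
This set is definable and contains $\epsilon_n$ for all $n\ge n_0$. Being a finite union of intervals, it contains an interval $(0,\bar\epsilon)$.
For each such $\epsilon$ and its $G$, we have $\|g_G/\epsilon-g^\eta\|\le5\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We first prove the two convergence statements in Conclusions 1 and 2.
Let $Z_N(g)=\int_{-T}^TaU_Ng$.
By Lemmas~\ref{lem:coupling}--\ref{lem:tail}, uniformly in $g\in\sqrt N\cM_K$,
\begin{equation}\label{eq:tight}
|Z_N(g)|\le O_p(1)\|g\|,\qquad|\ip{Y_N}{g}-Z_N(g)|\le o_p(1)\|g\|.
\end{equation}
As $0\in\cM_K$, only those $g$ with a nonnegative criterion matter in \eqref{eq:Lambda}, and their norms are uniformly $O_p(1)$.
Replacing $\ip{Y_N}{g}$ by $Z_N(g)$ therefore changes the supremum by $o_p(1)$.
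Moreover, for some constants $\eta_N\downarrow0$, the function $\hat g_N$ attains the new supremum to within $\eta_N$ with probability tending to one.

Now use a single path of $U$ in place of every $U_N$. Let $g_N\in\sqrt N\cM_K$ be any functions that attain the supremum to within $\eta_N$.
By Lemma~\ref{lem:tail} they are bounded, so every subsequence has a further one with a weak limit $g$.
Along it, Lemma~\ref{lem:mosco} gives $g\in\cC_K$, and Lemma~\ref{lem:tail} gives $Z_N(g_N)\to Z(g)$.
Lemma~\ref{lem:mosco} also shows that every member of $\cC_K$ is a strong limit of members of $\sqrt N\cM_K$. Hence
\begin{align*}
\Lambda(K)&\le\liminf\{2Z_N(g_N)-\|g_N\|^2\}\\
&=2Z(g)-\limsup\|g_N\|^2\le2Z(g)-\|g\|^2\le\Lambda(K).
\end{align*}
So $\|g_N\|\to\|g\|$, and $g$ is a maximizer over the cone. Optimizing over multiples of $g$ gives $\|g\|^2=Z(g)=\Lambda(K)$.
Thus both the supremum and $\|g_N\|^2$ tend to $\Lambda(K)$ almost surely, uniformly in the choice of $g_N$.
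Since $U_N$ has the law of $U$, it follows that
\begin{equation}\label{eq:inprob}
\Lambda_N(K)=\Lambda(K;U_N)+o_p(1),\qquad\|\hat g_N\|^2=\Lambda(K;U_N)+o_p(1),
\end{equation}
where $\Lambda(K;U_N)$ is $\Lambda(K)$ computed from $U_N$. The same holds for $K_0$. This proves both convergence statements.

We next bound $D$ from below.
Let $\cL$ be the image under $\Gamma$ of the span of the derivatives of $F(\cdot|G)$ at $G^*$ with respect to its $3K_0-1$ free parameters.
Let $u_\theta=\Gamma\{F(\cdot|\theta)-F^*\}$.
Move the parameters of $G^*$ by $\epsilon$ in a fixed direction and give weight $\lambda\epsilon$ to $\theta$. Property 4 and Lemma~\ref{lem:envelope} then show that $\cL\subset\cC_{K_0}$ and
\begin{equation}\label{eq:rays}
l+\lambda u_\theta\in\cC_K\qquad(l\in\cL,\ \lambda\ge0,\ 0<\sigma<\sigma_c).
\end{equation}

In fact $\cC_{K_0}=\cL$. Suppose $G_n\in\GG_{K_0}$ and $g_{G_n}/\epsilon_n\to g\ne0$.
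By Lemma~\ref{lem:split} and identifiability, along a subsequence the suitably labeled parameters of $G_n$ are at a distance $\delta_n\to0$ from those of $G^*$.
Comparing tails shows that the functions $x^if(x|\theta)$, for distinct pairs $(i,\theta)$, are linearly independent.
So along a further subsequence, $g_{G_n}/\delta_n$ tends to a nonzero member of $\cL$, and $g$ is a multiple of it.

The same independence shows that $u_\theta\notin\cL$ when $\theta$ is outside the support of $G^*$. Let $\bar u_\theta$ be the component of $u_\theta$ orthogonal to $\cL$.
Maximizing over $l$ and $\lambda$ in \eqref{eq:rays} gives
\begin{equation}\label{eq:Dlower}
D\ge\{Z(\bar u_\theta)\}_+^2/\|\bar u_\theta\|^2.
\end{equation}
The normal variable $Z(\bar u_\theta)$ has positive variance, because $e^{-|s|/2}$ has a positive Fourier transform. So $D$ has unbounded support.

For Conclusion 3, the score $\chi=f(\cdot|\theta)/f^*-1$ lies in $L^2(F^*)$ because $\sigma<\sigma_c$.
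Under $F^*$, the log-likelihood ratio of the alternative is $\lambda N^{-1/2}\sum_i\chi(x_i)-\lambda^2\int\chi^2dF^*/2+o_p(1)$.
The bridge $B_N$ behind $U_N$ approximates the uniform quantile process, so $-B_N$ approximates the uniform empirical process at each fixed point.
Approximating $\chi$ by step functions gives
\[
N^{-1/2}\sum_i\chi(x_i)=-\int_0^1\chi\circ(F^*)^{-1}dB_N+o_p(1).
\]
By \eqref{eq:inprob}, Le Cam's third lemma and the Cameron--Martin formula, $D_N$ converges under the alternative to $D$ computed with $B(t)$ replaced by $B(t)-\lambda\int_0^t\chi\circ(F^*)^{-1}$.
This replaces $aU$ by $aU+\lambda u_\theta$.
By \eqref{eq:Dlower}, $D^{(\lambda)}\ge\{Z(\bar u_\theta)/\|\bar u_\theta\|+\lambda\|\bar u_\theta\|\}_+^2$, which tends to infinity with $\lambda$.
\end{proof}

The bound \eqref{eq:tight} does not use the mixture structure.
It gives the rate $N^{-1/2}$ in $W_2$ for a minimum distance fit in any definable family of distributions with finite variance, identifiable or not.
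The only requirements are that the family contains $F^*$, that Property 1 holds, and that $a(s)=O(|s|^{-\beta})$ for some $\beta>0$.

\subsection{Limiting Distribution under the Homogeneous Normal Model}

For one against two subpopulations, the cone can be found exactly. Define $m_k(\theta)$ by
\[
\exp\{\mu z+(\sigma^2-1)z^2/2\}=\sum_{k\ge0}m_k(\theta)z^k/k!,
\]
and let $s_x^2$ be the sample variance.

\begin{thm}\label{thm:explicit}
Under the normal model with $K_0=1$ and $K=2$, the following hold.
\begin{enumerate}
\item For every $N\ge2$, the distribution of $D_N/s_x^2$ does not depend on the true location and scale.
\item With $\xi_3,\xi_4,\ldots$ independent standard normal variables,
\[
\frac{D_N}{s_x^2}\cd\sup_{\theta}\
\frac{\Big\{\sum_{k\ge3}m_k(\theta)\,\xi_k/(k\sqrt{k!})\Big\}_+^2}{\sum_{k\ge3}m_k^2(\theta)/(k\cdot k!)}<\infty .
\]
The supremum is over $\theta\ne(0,1)$ with $\mu\in\RR$ and $0<\sigma<\sqrt2$, and the random series is taken in its version continuous in $\theta$.
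\end{enumerate}
\end{thm}

\begin{proof}
Conclusion 1 holds because both models are closed under affine maps. For Conclusion 2 we may then take $F^*=\Phi$, so that $s_x^2\to1$.

Identify $g=\sqrt\omega\,h(H)$ with $h\in L^2(\Phi)$. This is an isometry, under which $\Gamma\psi=-\psi/\phi$, $\cL=\mathrm{span}\{1,x\}$ and $Z(h)=\int B(\Phi(x))h(x)\,dx$.
Let $\He_k$ be the monic Hermite polynomials, so that $\int\He_k\,dF(\cdot|\theta)=m_k(\theta)$.
Integration by parts shows that the variables $\xi_k=kZ(\He_{k-1})/\sqrt{k!}$ are independent standard normal, and that
\[
\bar u_\theta=\sum_{k\ge3}m_k(\theta)\He_{k-1}/k!.
\]
The ratio in the theorem is therefore the right side of \eqref{eq:Dlower}.
It remains to show that $\cC_2$ is contained in the closure $\mathcal D$ of the set of functions in \eqref{eq:rays}.

First, $\mathcal D$ contains all polynomials of degree at most three.
Put $v=\sigma^2-1$. Then $m_3=\mu^3+3\mu v$ and $m_4=\mu^4+6\mu^2v+3v^2$, and $\theta\mapsto\bar u_\theta$ is smooth into $L^2(\Phi)$ near $(0,1)$.
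For any real $c$, Taylor's formula gives
\begin{align*}
\bar u_\theta&=v^2(c\He_2/2+\He_3/8)+O(|v|^3)&&\text{along }\mu=cv,\\
\bar u_\theta&=\mu^4(c\He_2/2-\He_3/36)+O(|\mu|^5)&&\text{along }v=-\mu^2/3+c\mu^3.
\end{align*}
These directions are dense in the span of $\He_2$ and $\He_3$, which proves the claim.

Now let $g=\lim g_{G_n}/\epsilon_n$ be a nonzero member of $\cC_2$, and apply Lemma~\ref{lem:split}. Up to relabeling, there are three cases.

Suppose index $2$ is irregular. Integrating $r_n$ against $1$, $x$ and $x^2$ shows that $\theta_{1n}=(0,1)+O(\epsilon_n)$.
By the proof of Lemma~\ref{lem:mosco}, either $\lambda_2=0$ and $g\in\cL$, or $g\in\cL+\lambda_2u_{\theta_2}$ with $\sigma_2\in\{0,\sqrt2\}$.
In the latter case, $u_{\theta_2}$ is a limit of $u_\theta$ with $0<\sigma<\sqrt2$ by dominated convergence. So $g\in\mathcal D$.

Suppose both indices are regular and $\theta_2\ne(0,1)$. By identifiability, $\delta_n=w_{2n}+|\theta_{1n}-(0,1)|\to0$.
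As in the proof that $\cC_{K_0}=\cL$, a subsequence of $g_{G_n}/\delta_n$ tends to a nonzero $l+\lambda u_{\theta_2}$ with $\lambda\ge0$. So again $g\in\mathcal D$.

Finally, suppose $\theta_1=\theta_2=(0,1)$. Write $w=w_{2n}$, $q=w(1-w)$, $d=\mu_{2n}-\mu_{1n}$ and $v=\sigma_{2n}^2-\sigma_{1n}^2$.
The cumulants $\kappa_k$ of $F(\cdot|G_n)$ with $k\ge3$ are generated by $\log\{1-w+w\exp(dz+vz^2/2)\}$.
Hence $\kappa_k=O(q\varrho^k)$, where $\varrho=|d|+|v|^{1/2}\to0$, and
\[
\kappa_3=q\{(1-2w)d^3+3dv\},\qquad\kappa_4=q\{(1-6q)d^4+6(1-2w)d^2v+3v^2\}.
\]
If the first bracket vanishes, the second equals $3v^2$ when $d=0$ and $-\frac23(1-q)d^4$ otherwise.
So the brackets have no common zero with $\varrho>0$. By homogeneity and compactness, $q\varrho^4\le C(|\kappa_3|+|\kappa_4|)$ for $\varrho\le1$.
Conclusion 1 of Lemma~\ref{lem:split} gives $\kappa_k/\epsilon_n\to\int\He_k\rho$ for $k\ge3$.
Thus $q\varrho^4=O(\epsilon_n)$, and $\int\He_k\rho=0$ for $k\ge5$.
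As $\rho/\phi\in L^2(\Phi)$, it is a polynomial of degree at most four, with mean zero.
Then $g$ is a polynomial of degree at most three, and $g\in\mathcal D$.
\end{proof}

Rejecting homogeneity for large $D_N/s_x^2$ thus gives an affine invariant test with no tuning parameter.
Its exact critical values can be simulated from $\Phi$, and they stay bounded as $N$ grows.
By Theorem~\ref{thm:normal}, its limiting power against contamination of weight $\lambda N^{-1/2}$ tends to one as $\lambda\to\infty$.
The restriction $\sigma<\sqrt2$ arises in the limit and is not imposed on the estimator.

\subsection{Divergence under Logistic and Gumbel Mixtures}

In an exponential tail, $a$ tends to $\sigma_*$, so the noise is nearly stationary over a range of length $\log N$.
Each superfluous subpopulation can search this range for a favorable stretch.

\begin{thm}\label{thm:logistic}
Under a finite logistic or Gumbel mixture, the following hold in probability for every $K>K_0\ge1$.
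\begin{enumerate}
\item $D_N/\log\log N\to8\sigma_*^2(K-K_0)$.
\item $NW_2^2(F(\cdot|\hat G_{N,K}),F^*)/\log\log N\to8\sigma_*^2(K-K_0)$.
\end{enumerate}
\end{thm}

By scaling we take $\sigma_*=1$, so that $\sigma_c=2$. Put
\[
\ell=\log T,\qquad S=\ell^2,\qquad J=[S,T-S].
\]
Call a quantity \emph{negligible} if it is $O(T^{-j})$ for every $j$. For example, $e^{-bS}$ is negligible for each $b>0$.
The proof rests on two lemmas from the Appendix. The first linearizes the quantile function on $J$, and the second bounds the gain from one subpopulation.

\begin{lemma}\label{lem:linear}
Let $F$, depending on $N$, satisfy $\sqrt N\|g_F\|\le T$.
Suppose $F^*-F=R+P$ on $[0,\infty)$, where $P$ is nonnegative and nonincreasing, $R$ is continuous, and $|R(x)|\le CTN^{-1/2}e^{-x/\tau}$ for a fixed $\tau\in(0,2)$.
Then the distance in $L^2(J)$ between $\sqrt Ng_F$ and
\[
p(s)=\sqrt Ne^{s/2}P(s+c_0)
\]
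is negligible, uniformly over such $F$.
\end{lemma}

\begin{lemma}\label{lem:scan}
Let $I_0$ be an interval of length $n\to\infty$. The following hold uniformly in its position.
\begin{enumerate}
\item The supremum of $|\int_{I_0}aUg|/\|g\|$ over $g\in\cT_m$ is $O_p\{(\log n)^{3/2}\}$.
\item The supremum of $|\ip Up|/\|p\|$ over nonnegative log-concave $p$ vanishing outside $I_0$ is at most $\{\sqrt8+o_p(1)\}\sqrt{\log n}$.
\item If $p$ is also required to be monotone on $I_0$, this supremum is $o_p(\sqrt{\log n})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Let $K'=K-K_0$, where we now allow $K'=0$. We prove that
\begin{equation}\label{eq:upper}
\ip{Y_N}{g}\le\{\sqrt{8K'}+o_p(1)\}\sqrt\ell\,\|g\|+o_p(1)
\end{equation}
uniformly over $g\in\sqrt N\cM_K$ with $\|g\|\le T$, and that
\begin{equation}\label{eq:lower}
\Lambda_N(K)\ge\{8K'-o_p(1)\}\ell.
\end{equation}
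These two bounds suffice. Indeed, $\|\hat g_N\|\le2\|Y_N\|=O_p(\sqrt T)$ by Lemma~\ref{lem:coupling}, so \eqref{eq:upper} applies to $\hat g_N$.
With $y=\|\hat g_N\|/\sqrt\ell$, we obtain
\[
8K'-o_p(1)\le\Lambda_N(K)/\ell\le2\{\sqrt{8K'}+o_p(1)\}y-y^2+o_p(1).
\]
Hence both $y^2$ and $\Lambda_N(K)/\ell$ tend to $8K'$. In particular $\Lambda_N(K_0)=o_p(\ell)$, and the theorem follows.

\medskip\noindent\emph{Upper bound.}
By Lemma~\ref{lem:coupling}, we may replace $Y_N$ by $aU_N1_{[-T,T]}$ at a cost of $O_p(1)\|g\|$.
By Lemma~\ref{lem:tame} and Conclusion 1 of Lemma~\ref{lem:scan}, the three intervals of $[-T,T]$ outside $J\cup(-J)$ contribute $O_p\{(\log S)^{3/2}\}\|g\|=o_p(\sqrt\ell)\|g\|$.
In the Gumbel case, $-J$ contributes $O_p(1)\|g\|$ by Lemma~\ref{lem:tail}.
The norm of $U_N$ on $[-T,T]$ is $O_p(\sqrt T)$, so negligible changes of $g$ cost $o_p(1)$.
For the same reason, Property 3 lets us replace $a$ by $1$ on what remains.

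We claim that on $J$ in the Gumbel case, and on $J\cup(-J)$ in the logistic case, every $g$ under consideration is within a uniformly negligible distance of a sum of the following form.
Each term is a nonnegative log-concave function on $J$, or minus such a function on $-J$.
There are at most $2K'$ terms, and all but at most $K'$ of them are monotone on their interval.

It suffices to prove this along a subsequence of an arbitrary sequence $g=\sqrt Ng_{G_N}$.
Apply Lemma~\ref{lem:split} with $\epsilon_N=T/\sqrt N$. There are at most $K'$ irregular indices, and
\[
F^*(x)-F(x|G_N)=\int_x^\infty r_N+\sum_{k\text{ irregular}}w_{kN}\{1-F(x|\theta_{kN})\}.
\]
By Lemma~\ref{lem:linear}, up to a negligible error $g$ equals on $J$ the sum over irregular $k$ of
\[
p_k(s)=\sqrt Nw_{kN}e^{s/2}\{1-F(s+c_0|\theta_{kN})\}.
\]
Each $p_k$ is log-concave, because $f_0$ and hence $1-F_0$ are log-concave. This remains true at zero scale. The Gumbel case is settled.

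In the logistic case, reflection gives a second term on $-J$ for each irregular $k$.
Suppose $\mu_{kN}\le0$. If $\sigma_{kN}=0$, then $p_k=0$ on $J$.
If $\sigma_{kN}\ge2$, then $p_k$ is nondecreasing, because the hazard rate is at most $1/\sigma_{kN}$.
If $0<\sigma_{kN}<2$, then on $J$ the function $p_k$ is an exponential function times $1+O(e^{-S/2})$, and its norm there is $O(T)$.
In each case $p_k$ is monotone and log-concave up to a negligible error.
When $\mu_{kN}>0$, the same holds for the term on $-J$. This proves the claim.

Terms on the same interval have the same sign, so their squared norms add up to at most the squared norm of their sum.
Conclusions 2 and 3 of Lemma~\ref{lem:scan} and the Cauchy--Schwarz inequality now give \eqref{eq:upper}.

\medskip\noindent\emph{Lower bound.}
We may assume $K'\ge1$. Fix $b\in(0,1/2)$, define $\sigma\in(1,2)$ by $1/\sigma=1/2+b$, and let
\[
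\gamma(s)=c_b\,e^{s/2}\{1-F_0(s/\sigma)\},
\]
with $c_b$ chosen so that $\|\gamma\|=1$. Then $\gamma(s)\le Ce^{-b|s|}$.
As $b\to0$, the function $\gamma/c_b$ stays within a bounded $L^2$ distance of $e^{-bs}1_{\{s>0\}}$.
So $\gamma-\sqrt{2b}\,e^{-bs}1_{\{s>0\}}\to0$ in $L^2$.
The integral of $U$ against $\sqrt{2b}\,e^{-bs}1_{\{s>0\}}$ has variance $4/(1+2b)$. By \eqref{eq:four},
\[
v_b=\mathrm{Var}\Big(\int U\gamma\Big)\to4\qquad\text{as }b\to0.
\]

Place a grid of spacing $S$ in $[T/3,2T/3]$, and divide it into $K'$ groups of $T^{1-o(1)}$ points each.
As $z$ runs over the grid, the variables $\int U_N\gamma(\cdot-z)$ are normal with variance $v_b$ and negligible correlations.
Let $s_k$ be the point of the $k$th group at which this variable is largest.
By Slepian's inequality, the largest value is at least $\{1-o_p(1)\}\zeta$, where $\zeta=\sqrt{2v_b\ell}$. Define
\[
\theta_k=(s_k+c_0,\sigma),\qquad w_k=c_b\zeta N^{-1/2}e^{-s_k/2},\qquad
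G=\Big(1-\sum_kw_k\Big)G^*+\sum_kw_k\{\theta_k\}.
\]
We show that, uniformly in the positions $s_k$,
\begin{equation}\label{eq:bumps}
\Big\|\sqrt Ng_G-\zeta\sum_k\gamma(\cdot-s_k)\Big\|\quad\text{is negligible}.
\end{equation}

For $v\ge0$ we have $|F(H(v)|\theta_k)-t(v)|\le C\min\{1,e^{-(v-s_k)/\sigma}\}$.
For $-2T\le v\le0$ the same difference is at most $Ce^{v/\sigma}$. In the Gumbel case this holds because $F(H(0)|\theta_k)\le e^{-2T}$ for large $N$.
With $E_N(v)=\zeta\sum_ke^{-b|v-s_k|}$, it follows that
\[
\sqrt N\,|F(H(v)|G)-t(v)|\le C\sqrt{\omega(v)}\,E_N(v),\qquad|v|\le2T.
\]
The ratio $E_N(s)/\sqrt{N\omega(s)}$ is $O(\zeta e^{-T/12})$ for $|s|\le5T/6$, and $O(\zeta e^{S/2-bT/6})$ for $5T/6\le|s|\le T+S$.
Hence Property 5 gives $\sqrt N|g_G|\le CE_N$ on $|s|\le T+S$.
Beyond that range, comparison with the subpopulation quantiles gives $|g_G(s)|\le C|s|\sqrt{\omega(s)}$, which contributes $O(T^2e^{-S})$ to $N\|g_G\|^2$.
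So $\sqrt N\|g_G\|=O(\zeta)$, and both functions in \eqref{eq:bumps} have negligible norm outside $J$.
On $J$, apply Lemma~\ref{lem:linear} with $P=\sum_kw_k\{1-F(\cdot|\theta_k)\}$ and $R=-(1-F^*)\sum_kw_k$. This proves \eqref{eq:bumps}.

Substituting $\sqrt Ng_G$ into \eqref{eq:Lambda} and using Lemma~\ref{lem:coupling}, we get
\[
\Lambda_N(K)\ge2K'\zeta^2\{1-o_p(1)\}-K'\zeta^2-O_p(\zeta)=\{2v_bK'-o_p(1)\}\ell.
\]
Letting $b\to0$ proves \eqref{eq:lower}.
\end{proof}

The proof explains the constant $8$. A factor $2$ comes from the maximum of about $\log N$ normal variables.
A factor $4$ comes from \eqref{eq:four}, which is nearly attained by a subpopulation whose scale is just below $2\sigma_*$.

\section{Conclusion}
\label{sec:conclusion}

When the order of a normal mixture is unknown, the MWDE has a property that the likelihood lacks.
Its deviance has a proper limit on the full parameter space, and overfitting does not slow its convergence in $W_2$.
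Exponential tails destroy this property, at a cost of $8\sigma_*^2\log\log N$ for each superfluous subpopulation.

These results determine the penalty needed to select the order.
Suppose we minimize $N\WW_N(\hat G_{N,K})+c_NK$ over $K\le K_{\max}$, where $K_{\max}>K_0$ and $0\le c_N=o(N)$.
By Lemma~\ref{lem:split}, mixtures of order below $K_0$ stay away from $F^*$, so the probability of underfitting tends to zero.
Under normal mixtures, the selected order is then consistent in probability if and only if $c_N\to\infty$.
Under logistic and Gumbel mixtures, it is consistent if $\liminf c_N/\log\log N>8\sigma_*^2$ and inconsistent if $\liminf c_N/\log\log N<8\sigma_*^2$.

Our results concern global minimizers and large samples, and we have not compared finite-sample powers.
When $K_0>1$, the limit in Theorem~\ref{thm:normal} depends on $G^*$, and we have not justified a bootstrap calibration.
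The fluctuations of $D_N$ around its leading term in Theorem~\ref{thm:logistic} also remain open.

\section*{Appendix}

\begin{proof}[\bf Proof of Lemma~\ref{lem:coupling}]
Write $F_N^{-1}=(F^*)^{-1}\circ V_N$, where $V_N$ is the quantile function of a uniform sample.
By \citet[Theorem 2.1]{cchm}, on a suitable space there are Brownian bridges $B_N$ with
\[
\sup_{1/N\le t\le1-1/N}\frac{N^{1/4}|\sqrt N\{V_N(t)-t\}-B_N(t)|}{\{t(1-t)\}^{1/4}}=O_p(1).
\]
On the same range, $t/V_N(t)$ and $(1-t)/\{1-V_N(t)\}$ are uniformly $O_p(1)$ \citep{wellner}.
Put $U_N=B_N(t)/\sqrt\omega$ and $\kappa=N\omega$, so that $\kappa(s)$ is of exact order $e^{T-|s|}$.

We first work on $|s|\le T$, with all $O_p(1)$ terms uniform in $s$.
Summing expected suprema over unit intervals gives $|U_N|\le O_p(1)\kappa^{1/8}$.
Let $\Delta_0=\{V_N(t)-t\}/\omega$. The approximation above says $\sqrt\kappa\Delta_0=U_N+O_p(1)\kappa^{-1/4}$, so $|\Delta_0|\le O_p(1)\kappa^{-3/8}$.
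Define $\Delta$ by $t(s+\Delta)=V_N(t(s))$. Taylor's formula for the logit function and the ratio bounds give $\Delta=\Delta_0+O_p(1)\Delta_0^2$.
By Property 1,
\[
Y_N=\sqrt\kappa\{H(s+\Delta)-H(s)\}=a\sqrt\kappa\{\Delta+O_p(1)\Delta^2\}=aU_N+O_p(1)\,a\kappa^{-1/4}.
\]
The norm of $a\kappa^{-1/4}$ on $[-T,T]$ is of the order stated in the lemma.

For $s>T$, the sample quantile is the largest observation, which equals $H(T+O_p(1))$.
So with probability tending to one,
\[
|Y_N(s)|\le Ce^{-(s-T)/2}\{s-T+O_p(1)\}\sup_{v\ge T/2}a(v).
\]
The range $s<-T$ is treated in the same way.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:split}]
We begin with a comparison of norms. Fix an integer $n_1$ and a compact rectangle $\Theta_0\subset\RR\times(0,\tau)$.
We show that every $r=\sum_{i=1}^{n_1}c_if(\cdot|\vartheta_i)$, with real $c_i$ and $\vartheta_i\in\Theta_0$, satisfies
\begin{equation}\label{eq:norms}
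|r(x)|+|r'(x)|\le C\,\Omega_\tau(x)\,\|r\|_{L^2[0,1]}\qquad\text{for all }x.
\end{equation}
By homogeneity, we may let $z=(c_i,\vartheta_i)_i$ range over a compact box.
On a small connected neighborhood of this box, $r_z(x)$ is real analytic in $(z,x)$, and each of its partial derivatives is bounded by a multiple of $\Omega_\tau(x)$.
The function $Q(z)=\int_0^1r_z^2$ is real analytic and not identically zero.

By resolution of singularities \citep[Section 4]{bm}, there is a proper surjective analytic map $\pi$ from a manifold onto this neighborhood such that $Q\circ\pi$ is locally a monomial times a nonvanishing function.
The preimage of the box is compact. So it is covered by finitely many closed coordinate cubes, centered at $0$, on each of which
\[
C^{-1}|y^\alpha|\le\|r_{\pi(y)}\|_{L^2[0,1]}\le C|y^\alpha|
\]
for a multi-index $\alpha$. Here $\alpha$ has integer entries because $Q\ge0$.
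The upper bound forces $\partial_{y_i}^jr_{\pi(y)}(x)=0$ on $\{y_i=0\}$ for $j<\alpha_i$ and $x\in[0,1]$. By analyticity in $x$, this holds for all $x$.
Taylor's formula in each coordinate in turn gives
\[
|r_{\pi(y)}(x)|\le|y^\alpha|\sup_y|\partial_y^\alpha r_{\pi(y)}(x)|\le C|y^\alpha|\Omega_\tau(x),
\]
and likewise for the derivative in $x$. This proves \eqref{eq:norms}.

Now choose $\tau<\sigma_c$ larger than $\sigma_*$ and all regular limiting scales. Let
\[
\delta_n=\|r_n\|_{L^2[0,1]}+\sum_{k\text{ irregular}}w_{kn}.
\]
We show that $\delta_n=O(\epsilon_n)$ along a subsequence. We may assume $\delta_n>0$.
By \eqref{eq:norms} and the Arzel\`a--Ascoli theorem, along a subsequence $r_n/\delta_n\to\rho$ locally uniformly, with $|r_n|/\delta_n\le C\Omega_\tau$, and $w_{kn}/\delta_n\to\lambda_k$ for irregular $k$.
Then $\|\rho\|_{L^2[0,1]}+\sum\lambda_k=1$.
Moreover, $\{F(\cdot|G_n)-F^*\}/\delta_n$ converges locally uniformly, off a finite set, to a function $\psi$ satisfying \eqref{eq:psi}.

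Suppose $\psi=0$ almost everywhere. Then $\psi$ has no jumps, so $\lambda_k=0$ when $\sigma_k=0$.
Differentiating gives $\rho+\sum\lambda_kf(\cdot|\theta_k)=0$, where the sum is over convergent indices with $\sigma_k\ge\sigma_c$.
For these, $f(x|\theta_k)/\Omega_\tau(x)\to\infty$ as $x\to\infty$. So their $\lambda_k$ vanish, and $\rho=0$.
The second equation in \eqref{eq:psi} then makes every $\lambda_k$ zero, which contradicts the normalization.

Hence $\psi\ne0$. Since $F(\cdot|G_n)\to F^*$, this implies $\delta_n\to0$. By Property 4 and Fatou's lemma,
\[
0<\|\Gamma\psi\|\le\liminf\|g_{G_n}\|/\delta_n\le C\liminf\epsilon_n/\delta_n.
\]
So $\delta_n=O(\epsilon_n)$. Taking limits again with $\epsilon_n$ in place of $\delta_n$ gives all the stated bounds and convergences.

Finally, $r_n\to0$ shows that $f^*$ is a mixture of the densities $f(\cdot|\theta_k)$ with $k$ regular. By identifiability, there are at least $K_0$ of them.
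Normal and Gumbel mixtures are identifiable because distinct subpopulations have left tails of different orders.
Logistic mixtures are identifiable by the criterion of \citet{hms}: the characteristic function $\varphi(z)=\pi z/\sinh(\pi z)$ satisfies $\varphi(\sigma_1z)/\varphi(\sigma_2z)\to0$ as $z\to\infty$ whenever $\sigma_1>\sigma_2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:linear}]
Let $d(s)=F^{-1}(t(s))-H(s)$ and $J'=[S-2,T-S+2]$.
The first term of $d$ is nondecreasing and the second is Lipschitz.
Hence $|d|\ge|d(s)|/2$ on an interval adjacent to $s$ of length $\min\{1,|d(s)|/(2\|a\|_\infty)\}$.
Within distance $1$ of $J'$ we have $N\omega\ge e^S/C$, while $N\int\omega d^2\le T^2$.
So $\min\{d^2,|d|^3\}\le CT^2e^{-S}$ on $J'$, and $\sup_{J'}|d|$ is negligible.

For $s\in J'$, let $y=H(s)+d(s)$. From $F(y-)\le t(s)\le F(y)$ we get
\[
R(y)+P(y)\le F^*(y)-F^*(H(s))\le R(y)+P(y-).
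\]
By Property 3, the middle term equals $e^{-s}d(s)$ up to a negligible relative error, and $y-s-c_0$ is negligible.
So is $\sqrt Ne^{s/2}R(y)$, because $\tau<2$. As $P$ is nonincreasing, there is a negligible $\eta>0$ such that
\begin{equation}\label{eq:sandwich}
(1-\eta)p(s+\eta)-\eta\le\sqrt Ng_F(s)\le(1+\eta)p(s-\eta)+\eta,\qquad s\in J'.
\end{equation}
The left inequality shows that $p$ has $L^2$ norm $O(T)$ on $[S-1,T-S+2]$.
Because $e^{-s/2}p(s)$ is nonincreasing, on $[S-1/2,T-S+1]$ the function $p$ has supremum $O(T)$ and total variation $O(T^2)$.
Therefore $\int_J|p(s\pm\eta)-p(s)|^2ds=O(\eta T^3)$. Together with \eqref{eq:sandwich}, this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:scan}]
For a bounded function $a$, define
\[
A_a=\sup_{I\subset I_0}\frac{|\int_IaU|}{\min\{|I|,|I|^{1/2}\}},
\]
where $I$ runs over intervals.
We have $\sup_{I_0}|U|=O_p(\sqrt{\log n})$, and there are $O(n^2)$ subintervals with integer endpoints.
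By \eqref{eq:four} and a union bound, $A_a=O_p(\sqrt{\log n})$. We write $A$ for $A_a$ when $a\equiv1$.

For Conclusion 1, decompose $g$ into level sets as in Lemma~\ref{lem:tail}. The supremum is at most
\[
2mA_a\int_0^\infty\min\{\sqrt n,y^{-1},y^{-2}\}\,dy=O_p\{(\log n)^{3/2}\}.
\]

For the other conclusions, let $p$ be log-concave and upper semicontinuous with $\|p\|=1$. Let $M$ be its maximum, attained at $s_0$.
The length of $\{p\ge Me^{-y}\}$ is a nonnegative, nondecreasing and concave function of $y\ge0$, and it is at most $e^2/M^2$ at $y=1$. Hence
\begin{equation}\label{eq:logconcave}
p(s)\le eM\exp(-M^2|s-s_0|/e^2).
\end{equation}
In particular, $\int p\le C/M$ and $\int_0^\infty|\{p>y\}|^{1/2}dy\le C$.

If $p$ is monotone on $I_0$, each level set shares an endpoint with $I_0$.
So $|\ip Up|$ is at most $C$ times the supremum of $|\int_IU|/|I|^{1/2}$ over such intervals.
We have $\int_0^lU=2W(l)-2\{U(l)-U(0)\}$ for a Brownian motion $W$.
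By the law of the iterated logarithm, stationarity and reversibility, this supremum is $O_p(\sqrt{\log\log n})$. This proves Conclusion 3.

For Conclusion 2, we use the following bound. If $h$ vanishes outside $I_0$ and has total variation $\mathrm{TV}(h)$, then
\begin{equation}\label{eq:TV}
|\ip Uh|\le A\Big\{\mathrm{TV}(h)\int|h|\Big\}^{1/2}.
\end{equation}
Indeed, suppose $\{h>y\}$ and $\{h<-y\}$ together consist, up to a null set, of $n(y)$ intervals of total length $l(y)$.
Then $|\ip Uh|\le A\int_0^\infty\sqrt{n(y)l(y)}\,dy$.
We have $\int l=\int|h|$, and $2\int n=\mathrm{TV}(h)$ by the coarea formula. The Cauchy--Schwarz inequality gives \eqref{eq:TV}.

Fix $\eta\in(0,1)$. If $M\ge1/\eta$, then $|\ip Up|\le\sup_{I_0}|U|\int p\le C\eta A$.
Otherwise $n^{-1/2}\le M<1/\eta$. Choose integers $j$ and $k$ with $2^jM^2\in[1,2)$ and $2^{-j}s_0-k\in[0,1)$, and write
\[
p(s)=2^{-j/2}p_0(2^{-j}s-k).
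\]
The function $p_0$ is unimodal and bounded by $\sqrt2$, and by \eqref{eq:logconcave} it has a fixed exponential envelope.
By Helly's selection theorem, all such $p_0$ form a totally bounded subset of $L^1$.
Divide this set into finitely many classes of $L^1$ diameter at most $\eta^2$.

For each $j$, $k$ and class that occur, choose one representative $\tilde p$ among the functions $p$.
Since $\eta^2\le2^j\le2n$, and at most $n2^{-j}+2$ values of $k$ occur for each $j$, there are at most $C_\eta n$ representatives.
By \eqref{eq:four} and a union bound, the largest $|\ip U{\tilde p}|$ is at most $\{\sqrt8+o_p(1)\}\sqrt{\log n}$.
Each $p$ and its representative satisfy $\mathrm{TV}(p-\tilde p)\le4\sqrt2\cdot2^{-j/2}$ and $\int|p-\tilde p|\le2^{j/2}\eta^2$.
So \eqref{eq:TV} gives $|\ip U{p-\tilde p}|\le3\eta A$.
As $A=O_p(\sqrt{\log n})$ and $\eta$ is arbitrary, Conclusion 2 follows.
\end{proof}

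\end{document}
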